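# LEARNING A FUNCTIONAL MANIFOLD UNDER GAUSSIAN PROCESS NOISE OF UNKNOWN COVARIANCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Manifold learning for functional data usually assumes that the noise disappears when the curves are smoothed. We study densely observed curves that equal a point of an unknown bounded manifold plus an independent Gaussian process of fixed size and unknown covariance. We assume a lower bound on the mass of small balls in the manifold and some mean-square smoothness of the curves. Under a random design with Gaussian measurement errors, a single estimator recovers the latent curves at a polynomial rate if and only if an oracle who knows their distribution and the noise covariance can do so. In that case the manifold and the noise covariance are also estimated at polynomial rates, in contrast to the logarithmic rates of finite-dimensional manifold deconvolution. For smooth manifolds, so are the geodesic distances and clusters of all but a vanishing fraction of the sample. The proof rests on a dimension-free stability inequality for Gaussian mixtures. For a model of phase variation, we locate the threshold for recovery and find a range in which clustering becomes perfect although every rule based on a fixed number of projections fails. Our exponents are small, and the estimator is not computationally efficient.

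*Key words and phrases:* Cameron–Martin space, deconvolution, geodesic distance, manifold learning, perfect clustering, phase variation.

## 1. Introduction

Nonlinear dimension reduction, such as Isomap (Tenenbaum, de Silva and Langford (2000)), describes data through the geometry of a low-dimensional manifold. For functional data, such manifolds arise naturally from phase variation (Chen and Müller (2012)). They have been used for regression (Lin and Yao (2021)), geodesic distance estimation and clustering (Tan, Zang and Yin (2024)), and semi-supervised classification (Tan, Jian and Zang (2026)). The theory in these works places the true curves exactly on the manifold. The only noise is measurement error, which smoothing removes as the design becomes dense.

Real curves also have individual fluctuations, such as baselines and irregular changes of amplitude, that smoothing leaves in place. These are commonly modelled by an additive Gaussian process (e.g., Raket, Sommer and Markussen (2014)). Tan, Zang and Yin (2024) end by asking whether an unknown manifold structure helps in coping with noise, among other difficulties. They also expect manifold clustering to beat linear methods when the manifold is curved. We address both points for process noise whose size does not tend to zero.

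The finite-dimensional theory is discouraging. Under known isotropic Gaussian noise, a manifold can be estimated only at a logarithmic rate (Genovese et al. (2012)). The rates are also logarithmic for unknown noise with independent blocks (Capitao-Miniconi, Gassiat and Lehéricy (2023)), and for an unknown Gaussian noise variance (Butucea and Matias (2005)). Moreover, the latent positions of individuals cannot be recovered under nondegenerate noise.

Infinite dimension offers a way out. Two Gaussian populations can be separated without error if their means differ by a function outside the Cameron–Martin space of the noise (Delaigle and Hall (2012); Berrendero, Cuevas and Torrecilla (2018)). Delaigle, Hall and Pham (2019) obtained asymptotically perfect clustering from finitely many projections, which is the closest precedent for our work. Well-separated finite Gaussian mixtures with a common unknown covariance can also be learned (Buhai and Steurer (2023)). On a manifold, however, the means form a continuum, so neighbouring components are not separated and can be confused with noise. Tachella, Davies and Jacques (2024) derived population-level denoisers for partly unknown Gaussian covariances, with an exact risk formula in the isotropic case. We know of no result that gives polynomial rates for an unknown manifold under process noise of unrestricted covariance structure.

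We prove such a result. Under the conditions of Section 3, the error of our estimator is bounded in terms of one quantity, which measures how well an oracle can remove the noise (Theorem 1). With a random design and Gaussian measurement errors, the estimator is consistent, or converges polynomially, exactly when the oracle does (Theorem 2). The main new tool is Theorem 3: if two Gaussian mixtures are close, each can be denoised accurately, and their mixing laws satisfy our mass condition, then their noise covariances are close. The bound is a power law that does not depend on the ambient dimension.

Section 2 describes the model and the estimator, and Section 3 states the main results. Section 4 treats geodesic distances and clustering, and Section 5 treats phase variation. Section 6 lists the limitations. All proofs are in the Supplementary Material that follows.

## 2. Manifold Learning under Process Noise

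### 2.1. Model and data

Let $H=L^2([0,1])$, with norm $\|\cdot\|$. For a random element $V$, write $\|V\|_2=(E\|V\|^2)^{1/2}$. The curves $X_1,\dots,X_n$ are independent copies of
$$X=Z+W,\qquad Z\sim\mu,\qquad W\sim N(0,\Gamma),\tag{2.1}$$
where $Z$ and $W$ are independent. The law $\mu$, its support $\mathcal M$ and the covariance operator $\Gamma$ are unknown. We observe
$$Y_{i,j}=X_i(T_{i,j})+\epsilon_{i,j},\qquad i=1,\dots,n;\ j=1,\dots,J.\tag{2.2}$$
The model of Tan, Zang and Yin (2024) corresponds to $\Gamma=0$. As they do, we first smooth each individual's data to obtain $\hat X_i$. Any smoother may be used. It estimates $X_i$, whereas our target is $Z_i$.

### 2.2. The oracle modulus

An oracle who knows $(\mu,\Gamma)$ may apply any map $g:H\to H$ to $X$. Since $X$ is known only approximately, the map should also be stable. We define
$$R(s)=\inf\big\{\|g(X)-Z\|_2+Ls:\ L\ge1,\ g\text{ is }L\text{-Lipschitz}\big\},\qquad s>0.\tag{2.3}$$
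This function is nondecreasing, and $s\le R(s)\le\|Z\|_2+s$. Since Lipschitz maps are dense in $L^2$, $R(s)\to0$ as $s\to0$ exactly when $Z$ is almost surely a function of $X$.

### 2.3. Estimation

The idea is to choose, among the models that fit the data, the one in which denoising is easiest.

Let $\Pi_p$ be the projection onto the span $H_p$ of the first $p$ elements of a fixed orthonormal basis. Fix $h$, $p$ and $\rho$ as in Section 2.4, and generate
$$U_i=\Pi_p\hat X_i+\rho\,\xi_i,$$
where the $\xi_i$ are independent standard Gaussian vectors in $H_p$.

A *candidate* is a pair $(\nu,\Psi)$, where $\nu$ is a law on $H_p$ that satisfies (A1) below and $\Psi$ is a covariance on $H_p$ with trace at most $K$. For independent $Z'\sim\nu$ and $G'\sim N(0,\Psi+\rho^2I)$, let $q_{\nu,\Psi}$ be the density of $U'=Z'+G'$, and put
$$f_{\nu,\Psi}(y)=E(Z'\mid U'=y),\qquad B(\nu,\Psi)=E\|Z'-f_{\nu,\Psi}(U')\|^2.$$

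Partition the candidates into as few cells as possible, so that any two densities in a cell are within $h^4$ in total variation (TV). From each cell, choose one candidate whose $B$ is within $h^2$ of the infimum over that cell. Call the resulting finite set $\mathcal Q$. Following Yatracos (1985), let $\mathcal A$ consist of the sets $\{q>q'\}$, for densities $q,q'$ of members of $\mathcal Q$, and put
$$D(\nu,\Psi)=\max_{F\in\mathcal A}\Big|\int_Fq_{\nu,\Psi}-\frac1n\sum_{i=1}^n1\{U_i\in F\}\Big|.$$
Our estimators are
$$(\hat\mu,\hat\Gamma)=\operatorname*{argmin}_{(\nu,\Psi)\in\mathcal Q}\big\{B(\nu,\Psi)+D(\nu,\Psi)^{1/2}\big\},\qquad \hat{\mathcal M}=\operatorname{supp}\hat\mu,\qquad \hat Z_i=f_{\hat\mu,\hat\Gamma}(U_i).\tag{2.4}$$
We extend $\hat\Gamma$ by zero on $H_p^\perp$.

### 2.4. Selection of tuning parameters

With the constants of Condition A, set
$$h=\max\{n^{-1/(d+2)},\tau\}^{\alpha/(5\alpha+1)},\qquad p=\lceil h^{-1/\alpha}\rceil,\qquad\rho=hp^{-1/2}.\tag{2.5}$$
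The procedure uses $d$, $K$, $\alpha$ and $\tau$. It needs no knowledge of $R$, or of the directions in which the noise is weak.

## 3. Theoretical Properties

Fix $d\ge1$, $K\ge1$ and $\alpha>0$.

**Condition A.**

(A1) The support $\mathcal M$ lies in the unit ball. Every closed ball with centre in $\mathcal M$ and radius $r\le1$ has $\mu$-mass at least $r^d/K$.

(A2) $\operatorname{tr}\Gamma\le K$, and $E\|X-\Pi_kX\|^2\le Kk^{-2\alpha}$ for all $k\ge1$.

(A3) Each $\hat X_i$ is computed from the data of individual $i$. The triples $(Z_i,W_i,\hat X_i)$ are i.i.d., and $\|\hat X_i-X_i\|_2\le\tau\le1$.

After rescaling, (A1) holds for a density bounded away from zero on a compact manifold of dimension at most $d$. The set $\mathcal M$ need not be smooth or connected. Condition (A2) allows rough curves, such as Brownian paths. Fully observed curves have $\tau=0$. For a uniform random design, independent errors of finite variance and the Fourier basis, the series estimator with $k$ terms has $\tau^2=O(k/J+k^{-2\alpha})$. It therefore attains $\tau=O(J^{-\alpha/(2\alpha+1)})$.

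Put
$$\beta=\frac2{d+2},\qquad\omega=R(h)^\beta,\qquad\delta=R(\omega)^\beta.$$
Let $d_H$ denote the Hausdorff distance and $\mathcal W_2$ the quadratic Wasserstein distance.

**Theorem 1.** *Under Condition A, there is a constant $C=C(d,K,\alpha)$ such that, with probability at least $1-\exp(-n^{1/3})$:*

*(I) $n^{-1}\sum_{i=1}^n\|\hat Z_i-Z_i\|^2\le C\delta$;*

*(II) $\|\hat\Gamma-\Gamma\|_{\rm op}\le C\omega$;*

*(III) $\mathcal W_2^2(\hat\mu,\mu)\le C\delta$ and $d_H(\hat{\mathcal M},\mathcal M)\le C\delta^{1/(d+2)}$.*

*In particular, if $R(s)\le K's^\gamma$ for all $s\le2$, then $\omega=O(h^{\gamma\beta})$ and $\delta=O(h^{\gamma^2\beta^2})$, uniformly over all such models.*

The hypothesis on $R$ cannot be weakened if the latent curves are to be recovered at a polynomial rate. To show this, we specify the observation scheme.

**Condition B.**

(B1) The $T_{i,j}$ are i.i.d. with a bounded density $f_T$. The $\epsilon_{i,j}$ are i.i.d. $N(0,\sigma^2)$, with $\sigma>0$. The times, the errors and the pairs $(Z_i,W_i)$ are mutually independent.

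(B2) $\tau=O(J^{-c_0})$ for some $c_0>0$.

Let $r_J$ be the smallest mean squared error for estimating $Z_1$ from (2.2) when $\mu$ and $\Gamma$ are known. Let $\hat r_{n,J}=n^{-1}\sum_iE\|\hat Z_i-Z_i\|^2$.

**Theorem 2.** *Fix $(\mu,\Gamma)$. Under Conditions A and B, the following are equivalent:*

*(I) $r_J=O(J^{-c})$ for some $c>0$;*

*(II) $R(s)=O(s^\gamma)$ as $s\to0$, for some $\gamma>0$;*

*(III) $\hat r_{n,J}=O\{\min(n,J)^{-c}\}$ for some $c>0$.*

*The equivalence also holds if each of the three bounds is replaced with convergence to zero.*

Whether these statements hold can usually be read from the chords of $\mathcal M$. For $u\in H$ and $s>0$, let
$$\|u\|_{\Gamma,s}^2=\langle u,(\Gamma+s^2I)^{-1}u\rangle.$$
Its limit $\|u\|_{\Gamma,0}^2\in[0,\infty]$ as $s\downarrow0$ is the squared Cameron–Martin norm.

**Proposition 1.** *Assume (A1).*

*(I) Suppose that, for some $\gamma\in(0,1]$, all small $s$ and all $z,z'\in\mathcal M$,*
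$$\|z-z'\|\ge s^\gamma\quad\Longrightarrow\quad\|z-z'\|_{\Gamma,s}^2\ge16(d+2)\log(1/s).\tag{3.1}$$
*Then $R(s)=O(s^{\gamma/(2+\gamma)})$.*

*(II) Let $Z'$ be an independent copy of $Z$. If $P(0<\|Z-Z'\|_{\Gamma,0}<\infty)>0$, then the mean squared error of every estimator of $Z$ from $X$ is at least a positive constant, even when $\mu$ and $\Gamma$ are known.*

Thus it suffices that chords have Cameron–Martin norms diverging at the speed in (3.1), and it is necessary that almost all nonzero chords have infinite norm.

Theorem 1 rests on the following result.

**Theorem 3.** *Let $U=Z+G$ and $U'=Z'+G'$ be random vectors in $\mathbb R^p$, each a sum of independent terms. Suppose that the laws of $Z$ and $Z'$ satisfy (A1), and that $G\sim N(0,S)$ and $G'\sim N(0,S')$, where $S$ and $S'$ are positive definite with operator norms at most $K+1$. Let $q,q'$ be the densities of $U,U'$, let $f,f'$ be the posterior means of $Z,Z'$, and let $B,B'$ be their mean squared errors. Suppose that*
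$$B+B'+\mathrm{TV}(q,q')^{1/2}\le\eta.$$
*Then, with $C$ depending only on $d$ and $K$:*

*(I) $\|S-S'\|_{\rm op}\le C\eta^{1/(d+2)}$;*

*(II) for every $L\ge1$ and every $L$-Lipschitz $g:\mathbb R^p\to\mathbb R^p$,*
$$E\|f'(U)-Z\|^2\le C\big\{L\eta^{1/(d+2)}+\|g(U)-Z\|_2\big\}^\beta.$$

The constant depends neither on $p$ nor on the smallest eigenvalues of $S$ and $S'$. The proof was suggested by the classical fact that a bivariate law with homoscedastic normal conditionals is normal (see Arnold, Castillo and Sarabia (1999)). If $\langle e,(S'-S)e\rangle>0$, then a fixed translation increases the posterior mean of $\langle e,Z\rangle$ with high probability. This is impossible near the point of the support that is extreme in the direction $e$.

**Remark 1** (The mass condition cannot be dropped). Let $e$ be the first basis function, let $G\sim N(0,1)$, and put $s^{-2}=2\log(4n)$. In one model, $Z=0$ and $W=sGe$. In another, $W=0$ and $Z$ is $sGe$ conditioned on $|sG|\le1$. In both, the oracle is exact and $R(u)\le u$.

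Consider $n$ fully observed curves and the event that all lie in the unit ball. This event has probability at least $1/2$ in the first model, and on it the likelihood is larger in the second. The two risks of any estimator therefore sum to at least
$$\tfrac12s^2E\big(G_1^2;\ \max_i|sG_i|\le1\big)\ge c/\log n.$$
So a perfect oracle alone does not give a uniform polynomial rate.

## 4. Geodesic Distances and Clustering

Let $d_g(z,z')$ be the infimum of the lengths of paths in $\mathcal M$ from $z$ to $z'$. The clusters are the components of $\mathcal M$, that is, the classes of points at finite distance from one another.

**Condition C.** Within each component, $d_g\le K$. Moreover, $d_g(z,z')\le\|z-z'\|+K\|z-z'\|^2$ whenever $z,z'\in\mathcal M$ and $\|z-z'\|\le1/K$.

This holds, for large enough $K$, for every compact $C^2$ submanifold without boundary.

We apply a version of Isomap to the fitted manifold. Let $\mathcal V\subset\hat{\mathcal M}$ be a finite $h$-net. Join $v,v'\in\mathcal V$ if $\|v-v'\|\le r$, and give the edge the weight $\|v-v'\|+r^2$. Let $\hat d_g$ be the shortest-path distance. Assign individual $i$ to a vertex $v_i$ nearest to $\hat Z_i$, and cluster the individuals by the connected components of the graph.

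**Corollary 1.** *Assume Conditions A and C. There are constants $C_1$ and $C$, depending only on $(d,K,\alpha)$, such that the following holds on the event of Theorem 1 whenever $C_1\delta^{1/(2d+4)}\le r\le1/(2K)$. There is a set containing at least $n(1-C\delta^{d/(d+2)})$ individuals such that, for all $i,j$ in that set:*

*(I) $i$ and $j$ are clustered together if and only if $Z_i$ and $Z_j$ lie in the same component of $\mathcal M$;*

*(II) in that case, $|\hat d_g(v_i,v_j)-d_g(Z_i,Z_j)|\le Cr$.*

If $R(s)=O(s^\gamma)$ and $r$ is a sufficiently small positive power of $h$, both the distance error and the misclustered fraction decay polynomially. The number of clusters need not be known.

## 5. Phase Variation

Let $\varphi$ be a real 1-periodic template with $\|\varphi\|\le1$, and consider
$$X(t)=A\,\varphi(t-\theta)+W(t).\tag{5.1}$$
The pair $(A,\theta)$ has a density bounded above and away from zero on $[1/2,1]\times\Theta$. Here $\Theta$ is the circle or a finite union of disjoint closed arcs of positive length. Writing $u_k$ for the Fourier coefficients of $u$, assume that
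$$|\varphi_k|\asymp|k|^{-a}\quad(k\ne0),\qquad\langle u,\Gamma u\rangle\asymp\sum_k(1+|k|)^{-2b}|u_k|^2,\tag{5.2}$$
with $a>5/2$ and $b>1/2$. The noise need not be stationary. The estimator is not told that $\mathcal M$ is generated by shifts.

**Theorem 4.** *Under (5.1) and (5.2), Conditions (A1), (A2) and C hold with the Fourier basis, $d=2$, $\alpha=\min(a,b)-1/2$ and some $K$.*

*(I) If $b>a-1/2$, then $R(s)=O(s^\gamma)$ for some $\gamma>0$. Under (A3), Theorem 1 and Corollary 1 therefore give polynomial rates, whatever the size of the noise.*

*(II) If $b<a-1/2$, no estimator of $Z$ is consistent, even when $\mu$ and $\Gamma$ are known.*

*(III) If $b\le a$, every estimator of $Z$ that is a continuous affine function of $X$ has mean squared error at least some $c>0$. If, in addition, $\Theta$ consists of two arcs, every rule based on $k$ fixed projections $\langle w_1,X\rangle,\dots,\langle w_k,X\rangle$ assigns the wrong arc with probability at least $c_k>0$. The constant $c_k$ does not depend on the directions.*

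For $a-1/2<b\le a$, parts (I) and (III) apply together. Linear denoising is then inconsistent, and so is clustering on a fixed number of principal component scores or other projections. Yet the procedure of Section 4 is asymptotically perfect. In this range, the advantage over linear methods expected by Tan, Zang and Yin (2024) is the difference between a vanishing and a nonvanishing error.

## 6. Discussion

Under Conditions A and B, ignorance of the manifold and of the noise covariance can change the exponent of the recovery rate. It cannot turn a polynomial rate into a logarithmic one.

Our results have three limitations. First, the exponents are small, and we do not claim that they are optimal. Second, (2.4) searches an exponentially large set, so the results describe what the data allow and do not supply a practical algorithm. Third, the proof of Theorem 3 uses the Gaussian form of $W$ and its independence from $Z$. Sharp exponents, efficient algorithms and the boundary case $b=a-1/2$ of Theorem 4 remain open.

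## Supplementary Material

We use two elementary facts.

**(F1)** If a law satisfies (A1) and $r\le1$, its support has an $r$-net of at most $K(2/r)^d$ points. To see this, take a maximal subset with pairwise distances greater than $r$. The balls of radius $r/2$ around its points are disjoint.

**(F2)** If $S,S'\succeq\rho^2I$, then
$$\mathrm{TV}\{N(x,S),N(x',S)\}\le\frac{\|x-x'\|}{2\rho},\qquad\mathrm{TV}\{N(0,S),N(0,S')\}\le\frac{\|S-S'\|_{\rm F}}{2\rho^2}.$$
Both follow from Pinsker's inequality. For the second, the symmetrized Kullback–Leibler divergence equals $\frac12\operatorname{tr}\{S^{-1}(S'-S)S'^{-1}(S'-S)\}$.

### Supplement A. Proof of Theorem 3

We may assume that $\eta\le1$. Fix a unit vector $e$, and put
$$s=\langle e,Se\rangle,\qquad v=(S'-S)e,\qquad\Delta=\langle e,v\rangle.$$
Define
$$\ell=\log q,\qquad m=\langle e,f\rangle,\qquad m'=\langle e,f'\rangle,\qquad\Lambda(t,y)=\log E(e^{t\langle e,Z\rangle}\mid U=y),$$
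and define $\Lambda'$ likewise in the second model. Below, $t\in\{\pm1,\pm2\}$. Hence $|\Lambda|,|\Lambda'|\le2$, and $|\Delta|\le K+1$. For a function $u$, write $u_t(y)=u(y+tv)$. Expectations of functions are taken at $U\sim q$.

*Step 1: a translation identity.* Completing the square in the Gaussian density gives
$$q(y+tSe)=q(y)\exp\{-t\langle e,y\rangle-t^2s/2+\Lambda(t,y)\}.$$
The same identity holds for $q'$, with $S'$, $s+\Delta$ and $\Lambda'$. Let $x=y+tS'e=(y+tv)+tSe$. Applying the first identity at $y+tv$ and the second at $y$, we obtain
$$q(y+tv)e^{\Lambda(t,y+tv)}-q'(y)e^{\Lambda'(t,y)+t^2\Delta/2}=\{q(x)-q'(x)\}e^{t\langle e,x\rangle-t^2s/2}.$$
By the Cauchy–Schwarz inequality, the $L^1$ norm of the right-hand side is at most
$$\Big(\int|q-q'|\Big)^{1/2}\Big(\int(q+q')e^{2t\langle e,x\rangle}dx\Big)^{1/2}\le C\eta.$$
Replacing $q'(y)$ with $q(y)$ on the left costs a further $C\eta$. Thus
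$$\int\Big|q(y+tv)e^{\Lambda(t,y+tv)}-q(y)e^{\Lambda'(t,y)+t^2\Delta/2}\Big|\,dy\le C\eta.\tag{A.1}$$
The exponents are bounded. Hence, for every measurable $u$ with values in $[0,1]$,
$$Eu_{-t}=\int u(y)q(y+tv)\,dy\le C\,Eu+C\eta.\tag{A.2}$$

Write $u\approx\tilde u$ if $E\min(1,|u-\tilde u|)\le C\eta$. This relation is preserved by finitely many additions and multiplications by fixed constants. By (A.2), it is also preserved by the translations $u\mapsto u_t$.

Since $\min(1,|x|)\le2|e^x-1|$, (A.1) gives
$$\ell_t-\ell\approx t^2\Delta/2+\Lambda'(t,\cdot)-\Lambda(t,\cdot+tv).$$
Jensen's inequality and the bound $e^x\le1+x+Cx^2$ for $|x|\le4$ give
$$0\le\Lambda(t,y)-tm(y)\le C\operatorname{Var}(\langle e,Z\rangle\mid U=y).$$
The conditional variance has mean at most $B$, so $\Lambda(t,\cdot)\approx tm$. In the second model, the conditional variance is at most one and has mean at most $B'$ under $q'$. Its mean under $q$ is therefore at most $C\eta$, so $\Lambda'(t,\cdot)\approx tm'$. We conclude that
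$$\ell_t-\ell\approx t^2\Delta/2+tm'-tm_t.\tag{A.3}$$

*Step 2: the posterior mean is nearly affine along $v$.* Put
$$\kappa=m_1-m,\qquad Q=\ell_1-2\ell+\ell_{-1}.$$
Translate the case $t=-1$ of (A.3) by $v$, and add the case $t=1$. This gives
$$m'_1-m'\approx\Delta-\kappa.$$
Next, add the case $t=1$ to its own translate by $v$:
$$\ell_2-\ell\approx\Delta+m'+m'_1-m_1-m_2.$$
Comparing this with the case $t=2$ gives $m'_1-m'\approx\Delta-\kappa_1$. Hence $\kappa_1\approx\kappa$, and by translation $\kappa_{-1}\approx\kappa$. Adding the cases $t=1$ and $t=-1$ gives $Q\approx\Delta-\kappa-\kappa_{-1}$. Therefore
$$Q\approx\Delta-2\kappa,\qquad Q_1\approx Q\approx Q_{-1}.\tag{A.4}$$

*Step 3: the log-density is nearly concave along $v$.* Let $\psi=\min\{1,\max(Q,0)\}$. By (A.4), $E|\psi_{\pm1}-\psi|\le C\eta$. A change of variables and the arithmetic–geometric mean inequality give
$$E\psi_{-1}+E\psi_1=E\{\psi\,(e^{\ell_1-\ell}+e^{\ell_{-1}-\ell})\}\ge2E(\psi e^{Q/2})\ge2E\psi+E\psi^2.$$
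The last step uses $e^{Q/2}\ge1+Q/2$ and $\psi Q\ge\psi^2$. Hence
$$E\psi^2\le C\eta.\tag{A.5}$$

*Step 4: proof of (I).* Suppose that $\Delta>0$, and put $\vartheta=\min(\Delta,1)/8$. Let $z^*$ maximize $\langle e,\cdot\rangle$ on the support of $Z$. Then $m\le\langle e,z^*\rangle$ everywhere. By (A1), the event $\{\|Z-z^*\|\le\vartheta\}$ has probability at least $\vartheta^d/K$.

On this event, suppose that $|\langle e,Z\rangle-m(U)|\le\vartheta$ and $|Q(U)-\Delta+2\kappa(U)|\le\vartheta$. Then $m(U)\ge\langle e,z^*\rangle-2\vartheta$, so $\kappa(U)\le2\vartheta$. It follows that $Q(U)\ge3\vartheta$, and so $\psi(U)\ge3\vartheta$. Markov's inequality, (A.4) and (A.5) now give
$$\frac{\vartheta^d}K\le\frac B{\vartheta^2}+\frac{C\eta}\vartheta+\frac{C\eta}{\vartheta^2}.$$
Thus $\vartheta^{d+2}\le C\eta$. Since $\Delta\le K+1$, we obtain $\Delta\le C\eta^{1/(d+2)}$. If $\Delta<0$, exchange the two models. The matrix $S'-S$ is symmetric and $e$ is arbitrary, which proves (I).

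*Step 5: proof of (II).* Put $\zeta=L\eta^{1/(d+2)}+\|g(U)-Z\|_2$. We may assume that $\zeta\le1$. By projecting $g$ onto the unit ball, which can only decrease $\zeta$, we may also assume that $\|g\|\le1$.

Jensen's inequality gives $E|m-\langle e,g\rangle|\le\zeta$. By (A.2), the translate of this difference by $v$ has mean absolute value at most $C\zeta$. By (I), $|\Delta|\le\|v\|$ and $L\|v\|\le C\zeta$. Hence
$$E|\kappa|\le L\|v\|+C\zeta\le C\zeta.$$

Let $u=m'-m$, so that $|u|\le2$. By (A.3) and $\kappa_{-1}\approx\kappa$,
$$\ell_{\pm1}-\ell\approx\pm u+\Delta/2-\kappa.$$
Therefore $E\min(1,|\ell_{\pm1}-\ell\mp u|)\le C\zeta$. For real $x$ and $|y|\le2$, we have $e^y\le e^x+8\min(1,|x-y|)$. Since $Ee^{\ell_{\pm1}-\ell}=1$, it follows that $Ee^{\pm u}\le1+C\zeta$. Consequently,
$$E\langle e,f'-f\rangle^2=Eu^2\le E(e^u+e^{-u}-2)\le C\zeta\tag{A.6}$$
for every unit vector $e$.

By (F1), $r$-nets of the two supports together span a subspace of dimension at most $Cr^{-d}$. By convexity, all values of $f$ and $f'$ are within $r$ of this subspace. Summing (A.6) over an orthonormal basis of the subspace gives
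$$E\|f'-f\|^2\le Cr^{-d}\zeta+4r^2.$$
Take $r=\zeta^{1/(d+2)}$. Since $E\|f(U)-Z\|^2=B\le\zeta^2$, part (II) follows. ∎

### Supplement B. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Write $\Pi=\Pi_p$ and $\lambda=5+1/\alpha$. By (2.5),
$$p\le2h^{-1/\alpha},\qquad\rho h^4\ge h^\lambda/\sqrt2,\qquad\tau\le h^\lambda,\qquad n\ge h^{-\lambda(d+2)}.$$
Also $nh^8\ge n^{1-8/\{\lambda(d+2)\}}\ge n^{1/3}$.

*Step 1: the size of $\mathcal Q$.* Let $c$ be a small absolute constant, and put $u=c\rho h^4$. Approximate a candidate $(\nu,\Psi)$ in four stages.

1. Move the mass of $\nu$ to a $u$-net of its support. By (F1), this net has at most $N\le Ch^{-\lambda d}$ points.
2. Move each atom to a fixed $u$-net of the unit ball of $H_p$, which has at most $(3/u)^p$ points.
3. Round the weights to multiples of $1/\lceil N/(ch^4)\rceil$, keeping their sum equal to one.
4. Move $\Psi$ to a fixed Frobenius $c\rho^2h^4$-net of the covariances with trace at most $K$.

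By (F2), the density changes by at most $h^4/2$ in TV. Grouping the candidates that have the same approximation gives cells of diameter at most $h^4$. Hence
$$\log|\mathcal Q|\le C(Np+p^2)\log(2/h)\le Ch^{-\lambda d-1/\alpha-1}\le Cnh^8.$$

*Step 2: the ideal observation.* Let $U^\circ=\Pi X+\rho\xi$. Its density $q_0$ belongs to the pair $(\mu\circ\Pi^{-1},\Pi\Gamma\Pi)$. This pair is a candidate, because a 1-Lipschitz linear map preserves (A1). Let $B_0$ be its value of $B$.

By (F2), applied conditionally on $(Z_1,X_1,\hat X_1)$, the laws of $(Z_1,U_1)$ and $(Z,U^\circ)$ are within $\tau/(2\rho)\le h^4$ in TV. By (A2), $\|U^\circ-X\|_2\le Ch$. Thus, for every $L$-Lipschitz $g$,
$$\|\Pi g(U^\circ)-\Pi Z\|_2\le\|g(X)-Z\|_2+CLh.\tag{B.1}$$
In particular, $B_0\le CR(h)^2$.

*Step 3: the fitted candidate.* Consider the indicators $1\{U_i\in F\}$, for $F\in\mathcal A$, and the losses $\|f_{\nu,\Psi}(U_i)-Z_i\|^2$, for $(\nu,\Psi)\in\mathcal Q$. There are at most $2|\mathcal Q|^2$ of these, all with values in $[0,4]$. By Hoeffding's inequality and Step 1, with probability at least $1-\exp(-nh^8)$, all their sample means are within $Ch^4$ of their expectations. We work on this event.

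Use a star for the member of $\mathcal Q$ in the cell of the true pair, and a hat for the minimizer in (2.4). Then
$$\mathrm{TV}(q_*,q_0)\le h^4,\qquad B_*\le B_0+h^2,\qquad D_*\le Ch^4.$$
The minimizing property and $h\le R(h)$ give
$$\hat B+\hat D^{1/2}\le B_*+D_*^{1/2}\le CR(h)^2.$$
Since $\{\hat q>q_*\}\in\mathcal A$, we have $\mathrm{TV}(\hat q,q_*)\le\hat D+D_*$. Therefore
$$B_0+\hat B+\mathrm{TV}(\hat q,q_0)^{1/2}\le CR(h)^2.\tag{B.2}$$

*Step 4: conclusion.* Apply Theorem 3 to the true and fitted pairs, with $\eta=CR(h)^2$. Then $\eta^{1/(d+2)}\le C\omega$. Note that $h\le\omega\le2$, $h\le\delta\le3$ and $R(h)^2\le C\delta$.

Theorem 3(I) gives $\|\hat\Gamma-\Pi\Gamma\Pi\|_{\rm op}\le C\omega$. By (A2),
$$\|\Gamma-\Pi\Gamma\Pi\|_{\rm op}\le2\|(I-\Pi)\Gamma^{1/2}\|_{\rm op}\|\Gamma^{1/2}\|_{\rm op}\le2Kh.$$
This proves (II).

Treat $\hat f=f_{\hat\mu,\hat\Gamma}$ as fixed, and take expectations over a fresh pair $(Z,U^\circ)$. Apply Theorem 3(II) to $\Pi g$, use (B.1), and minimize over $(g,L)$. Since $E\|Z-\Pi Z\|^2\le Kh^2$, we obtain
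$$E\|\hat f(U^\circ)-Z\|^2\le CR(\omega)^\beta+Kh^2\le C\delta.$$
Replacing $U^\circ$ with $U_1$, and the expectation with the sample mean, costs at most $Ch^4$. This proves (I).

Let $(Z',U')$ follow the fitted model, coupled with $(Z,U^\circ)$ so that $P(U'\ne U^\circ)=\mathrm{TV}(\hat q,q_0)$. By (B.2),
$$\|Z-Z'\|_2\le\|Z-\hat f(U^\circ)\|_2+2\,\mathrm{TV}(\hat q,q_0)^{1/2}+\hat B^{1/2}\le C\delta^{1/2}.$$
This bounds $\mathcal W_2$. Finally, suppose that a point of one support is at distance $t\le2$ from the other support. By (A1), every coupling moves mass at least $(t/2)^d/K$ through a distance of at least $t/2$. Hence $(t/2)^{d+2}\le K\mathcal W_2^2(\hat\mu,\mu)$, which proves (III). ∎

**Proof of Theorem 2.** Theorem 1 gives $\hat r_{n,J}\le C\delta+4\exp(-n^{1/3})$. With (B2), this shows that (II) implies (III).

The other individuals and the $\xi_j$ are independent of $Z_i$ and of the data of individual $i$. Hence $r_J\le\hat r_{n,J}$, and taking $n=J$ shows that (III) implies (I).

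Let $F(T,Y)$ be the posterior mean of $Z_1$ given the $J$ observations of individual 1, so that $\|F\|\le1$. For $x\in H$, define
$$g(x)=E\,F\big(T,\{x(T_j)+\epsilon_j\}_{j\le J}\big).$$
This is well defined because the $T_j$ have a density. By (F2),
$$\|g(x)-g(x')\|\le\frac1\sigma E\Big\{\sum_{j\le J}(x-x')^2(T_j)\Big\}^{1/2}\le\frac{(J\|f_T\|_\infty)^{1/2}}\sigma\|x-x'\|.$$
Since $g(X_1)=E(F\mid Z_1,W_1)$, Jensen's inequality gives $\|g(X)-Z\|_2^2\le r_J$. Thus
$$R(s)\le r_J^{1/2}+CJ^{1/2}s,$$
where $C$ depends on $\sigma$ and $f_T$. Taking $J=\lceil1/s\rceil$ shows that (I) implies (II). The same three inequalities prove the statement about convergence to zero. ∎

### Supplement C. Proofs of Proposition 1, Corollary 1 and Theorem 4

**Proof of Proposition 1.** (I) Let $\mathcal V\subset\mathcal M$ be an $s$-net as in (F1), and put $P=(\Gamma+s^2I)^{-1}$. Define
$$g(x)=\sum_{v\in\mathcal V}\pi_v(x)\,v,\qquad\pi_v(x)\propto\exp\{\langle Pv,x\rangle-\|v\|_{\Gamma,s}^2/2\},$$
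where the weights sum to one. The derivative of $g$ is the covariance of $v$ under these weights, composed with $P$. Hence $g$ is $s^{-2}$-Lipschitz.

Condition on $Z=z$, and choose $v_0\in\mathcal V$ within $s$ of $z$, so that $\|z-v_0\|_{\Gamma,s}\le1$. For $v\in\mathcal V$, let $t=\|v-v_0\|_{\Gamma,s}$. Then
$$\log\{\pi_v(X)/\pi_{v_0}(X)\}\le-t^2/2+t+\langle P(v-v_0),W\rangle.$$
The last term is centred Gaussian with variance at most $t^2$. Since $\pi_v\le(\pi_v/\pi_{v_0})^{1/2}$,
$$E\pi_v(X)\le\exp(-t^2/8+t/2)\le\exp(1-t^2/16).$$
By (3.1), this is at most $3s^{d+2}$ whenever $\|v-v_0\|\ge s^\gamma$. Convexity gives
$$E\|g(X)-z\|^2\le2s^2+2s^{2\gamma}+24|\mathcal V|s^{d+2}\le Cs^{2\gamma}.$$
Hence $R(s^{2+\gamma})\le Cs^\gamma$ for all small $s$.

(II) Let $\Phi$ be the standard normal distribution function. By the Cameron–Martin formula (Bogachev (1998)), if $\|z-z'\|_{\Gamma,0}<\infty$, then
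$$1-\mathrm{TV}\{N(z,\Gamma),N(z',\Gamma)\}=2\Phi(-\|z-z'\|_{\Gamma,0}/2).$$
Every $x$ satisfies $\|x-z\|^2+\|x-z'\|^2\ge\|z-z'\|^2/2$. So the conditional risks of any estimator at $z$ and $z'$ sum to at least $\|z-z'\|^2\Phi(-\|z-z'\|_{\Gamma,0}/2)$. Averaging over $(Z,Z')$, the risk is at least
$$\tfrac12E\big\{\|Z-Z'\|^2\,\Phi(-\|Z-Z'\|_{\Gamma,0}/2)\big\}>0.\qquad∎$$

**Proof of Corollary 1.** The comparison of graph and geodesic distances follows Bernstein et al. (2000). By Theorem 1, $d_H(\mathcal V,\mathcal M)\le t:=C_2\delta^{1/(d+2)}$ for some $C_2\ge1$. Choose $C_1$ so that $r^2\ge2t$. Let $z_v$ be a point of $\mathcal M$ nearest to the vertex $v$.

If $v$ and $v'$ are joined by an edge of weight $w$, then $\|z_v-z_{v'}\|\le w\le2r\le1/K$. Condition C gives $d_g(z_v,z_{v'})\le(1+2Kr)w$. Summing along paths, for all vertices $v,v'$,
$$d_g(z_v,z_{v'})\le(1+2Kr)\,\hat d_g(v,v').$$

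Conversely, suppose that $d_g(z_v,z_{v'})<\infty$. Take a connecting path in $\mathcal M$ of length at most $d_g(z_v,z_{v'})+r$. Cut it into at most $C/r$ pieces of length at most $r/2$. Replace each cut point with a vertex within distance $t$, using $v$ and $v'$ at the ends. Consecutive vertices are within $r/2+r^2\le r$ of each other, and each edge weight exceeds the length of its piece by at most $2r^2$. Thus
$$\hat d_g(v,v')\le d_g(z_v,z_{v'})+Cr.$$
So the two distances are finite together, and they then differ by at most $Cr$.

By Theorem 1(I) and Markov's inequality, $\|\hat Z_i-Z_i\|\le t$ for all but a fraction $C\delta^{d/(d+2)}$ of the individuals. For these individuals, $\|z_{v_i}-Z_i\|\le4t\le1/K$. Hence $d_g(z_{v_i},Z_i)\le8t\le4r^2$, and both claims follow. ∎

**Proof of Theorem 4.** Constants may now depend on the model. Let $u=z-z'$ be the chord between the parameters $(A,\theta)$ and $(A',\theta')$. Let $x\in[-1/2,1/2]$ equal $\theta-\theta'$ modulo one. Then
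$$|u_k|^2=|\varphi_k|^2\big\{(A-A')^2+AA'|e^{2\pi ikx}-1|^2\big\}.\tag{C.1}$$
Summing over $k$ gives the upper bound, and the term $k=1$ gives the lower bound, in
$$\|u\|^2\asymp(A-A')^2+x^2.$$
This implies (A1) with $d=2$.

Because $a>5/2$, the parametrization has bounded second derivatives in $H$. Nearby parameters are joined by a segment in the parameter set, and the image of this segment has length at most $\|u\|+C\|u\|^2$. This gives Condition C. Condition (A2) follows by summing the tails in (5.2).

The formula $\|u\|_{\Gamma,s}^2=\sup_w\{2\langle u,w\rangle-\langle w,(\Gamma+s^2I)w\rangle\}$ and (5.2) give
$$\|u\|_{\Gamma,s}^2\asymp\sum_k\frac{|u_k|^2}{(1+|k|)^{-2b}+s^2},\qquad s\ge0.\tag{C.2}$$

(I) Let $N=\lceil s^{-1/b}\rceil$. For every $k$,
$$4|x|\le|e^{2\pi ix}-1|\le|e^{2\pi i(k+1)x}-1|+|e^{2\pi ikx}-1|.$$
Hence $\sum_{k=N}^{2N}|e^{2\pi ikx}-1|^2\ge4Nx^2$. Restricting (C.2) to $N\le k\le2N$ and using (C.1), we obtain
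$$\|u\|_{\Gamma,s}^2\ge cN^{2b-2a+1}\|u\|^2\ge cs^{-(2b-2a+1)/b}\|u\|^2.$$
So (3.1) holds for every positive $\gamma<(2b-2a+1)/(2b)$, and Proposition 1(I) applies.

(II) If $2a-2b>1$, then (C.1) and (C.2) show that every chord has finite Cameron–Martin norm. Proposition 1(II) applies.

(III) The density of $\theta$ is bounded and $b\le a$. By Parseval's identity, for every $w\in H$,
$$E\langle w,Z\rangle^2\le C\sum_k|w_k|^2|\varphi_k|^2\le C_3\langle w,\Gamma w\rangle.\tag{C.3}$$
Let $\bar Z=Z-EZ$, and let $T$ be a bounded operator. By (C.3), $E\|T\bar Z\|^2\le C_3E\|TW\|^2$. Therefore, for every $x_0\in H$,
$$E\|TX+x_0-Z\|^2\ge E\|T\bar Z-\bar Z\|^2+C_3^{-1}E\|T\bar Z\|^2\ge\frac{E\|\bar Z\|^2}{1+C_3}>0.$$

For the last claim, $\Gamma$ is injective, so we may take $\langle w_j,\Gamma w_l\rangle=1\{j=l\}$. The projected noise is then standard Gaussian in $\mathbb R^k$. Let $\pi_0>0$ be the smaller of the probabilities of the two arcs. Draw one latent curve from each arc independently, and let $\Xi$ be the distance between their projections. By (C.3), $E\,\Xi^2\le4C_3k/\pi_0$. As in the proof of Proposition 1(II), every rule errs with probability at least $2\pi_0E\,\Phi(-\Xi/2)$. By Markov's inequality, this is at least
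$$c_k=\pi_0\,\Phi\big\{-(2C_3k/\pi_0)^{1/2}\big\}>0.\qquad∎$$
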